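# On Local Moments at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

The local moments of Müller and Yan are limits of conditional moments in a cubic window whose half-width $\gamma$ tends to 0. For a smooth positive density, the local means determine the density, and vanishing local covariances imply independence. We examine how far these conclusions survive when $\gamma$ is held fixed. We construct one smooth positive density that is not determined by its local means at any single sufficiently small bandwidth. For every $\gamma$, we construct two smooth positive densities with identical local means and total variation distance arbitrarily close to 1. We also construct a smooth positive density whose components are uncorrelated in every window but have overall correlations arbitrarily close to 1. Among continuous positive densities, both conclusions do hold at every bandwidth under a monotone tail condition. Between these cases lies a sharp threshold. Consider the univariate densities with $|f'/f|\le L$ whose logarithm, in the right tail, rises asymptotically at most $\theta$ times as much as it falls. One sufficiently small bandwidth identifies the density within this class if $\theta<1/2$, and no bandwidth does if $\theta>1/2$.

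AMS subject classifications: 62E10, 62G07, 62H20.

Key words and phrases: delay equation, identifiability, independence, local covariance, local mean, truncated moments.

## 1. INTRODUCTION

Müller and Yan [10] describe a density $f$ on $\mathbb R^p$ through the moments of its restrictions to the windows

$$S(\mathbf z,\gamma)=\prod_{j=1}^p[z_j-\gamma,z_j+\gamma].$$

As $\gamma\to0$, the normalized window mean tends to $\frac13\nabla\log f$, and the normalized covariance of two different components tends to $\frac19\partial_j\partial_k\log f$. For smooth positive $f$, the first limit therefore determines $f$, and the second detects any dependence. An application uses a positive bandwidth, such as $\gamma=2$ in their mode climbing example. We ask whether this only introduces a bias, which could in principle be undone, or whether information is lost.

Earlier characterizations use larger families of windows, or unbounded ones. A distribution is determined by its conditional means on all half-lines (Kotz and Shanbhag [9]) or on all intervals (Ruiz and Navarro [11]). Zero covariance on all rectangles implies independence (Jaworski, Jelito and Pitera [7]; Tarłowski [13]), and all sufficiently small rectangles suffice [7, Remark 3]. Strähl, Ziegel and Dümbgen [12] extend local moments to general kernels, again with shrinking bandwidth. We are not aware of corresponding results for positive densities and the translates of one bounded window.

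Two obstructions are elementary. First, mass can be shifted between parts of a support that are more than one window apart. Second, $1+\frac12\cos(rx/\gamma)$ has the same window means as a constant if $\tan r=r$, as is familiar from problems of Pompeiu type (Zalcman [15]). Neither example is a positive probability density. Integrability is what removes the second obstruction for window *probabilities*, which determine $f$ by Fourier inversion. A window mean is a ratio of two convolutions, and that argument does not apply to it.

We show that the answer depends on the shape of the tails. Where $\log f$ has a small slope $\ell$ per window, the perturbations that leave the window means unchanged have growth rates $\ell/3-q\ell^3$, with $q$ between two positive constants. Over a descent and an ascent of equal height, the linear terms cancel and the cubic terms do not. A sawtooth tail can therefore damp all such perturbations. Using an oscillating coefficient to produce decaying solutions is an idea that goes back to von Neumann and Wigner [14], and our tools for delay equations are classical (Hale and Verduyn Lunel [4]).

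The examples are stated in Section 2, and the uniqueness theorems and the threshold in Section 3. Section 4 treats multivariate densities and local dependence. Section 5 contains the proofs.

## 2. DENSITIES WITH EQUAL LOCAL MEANS

Let $\mathcal D_p$ be the class of continuous, everywhere positive probability densities on $\mathbb R^p$. For $\mathbf X$ with density $f\in\mathcal D_p$, the local mean and local covariance matrix at bandwidth $\gamma$ are

$$m_\gamma(\mathbf z)=E\{\mathbf X-\mathbf z\mid \mathbf X\in S(\mathbf z,\gamma)\},\qquad \Sigma_\gamma(\mathbf z)=\operatorname{Cov}\{\mathbf X\mid \mathbf X\in S(\mathbf z,\gamma)\}.$$

These also make sense for positive continuous functions that are not integrable. Equality of local means always refers to all $\mathbf z$, and smooth means $C^\infty$.

Let $\psi_0$ be the even, continuous, piecewise linear function with $\psi_0(0)=0$ whose graph over $[0,\infty)$ consists of consecutive teeth $k=1,2,\dots$. The $k$th tooth falls with slope $-1$ over a length $2k+1$ and then rises with slope $2$ over a length $k$. Let $\psi$ be the convolution of $\psi_0$ with a smooth even probability density supported in $[-\frac14,\frac14]$. Then $|\psi'|\le2$. The $k$th tooth ends at $(3k^2+5k)/2$ at height $-k$, so $e^\psi$ has finite moments of all orders.

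**THEOREM 2.1.** *There is $\gamma_0>0$ with the following property. Let $f\in\mathcal D_1$ be smooth and proportional to $e^\psi$ outside a bounded interval. For every $\gamma\le\gamma_0$ there is an infinite-dimensional space of bounded smooth functions $g$ with $\int gf=0$, such that $(1+g)f$ and $f$ have the same local means at bandwidth $\gamma$ whenever $\sup|g|<1$.*

Thus the limit in [10] cannot be replaced by a sufficiently small bandwidth, even one that depends on $f$. The next result shows how different two densities with equal local means can be.

**THEOREM 2.2.** *Let $\gamma,\varepsilon>0$. Let $f_-$ and $f_+$ be any densities with finite second moments, supported in $(-\infty,0]$ and $[2\gamma,\infty)$ respectively. There are smooth $f_1,f_2\in\mathcal D_1$ with the same local means at bandwidth $\gamma$ such that*

$$\int(1+x^2)\{|f_1-f_-|+|f_2-f_+|\}\,dx<\varepsilon. \tag{2.1}$$

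The separation $2\gamma$ cannot be reduced. If $f_-$ and $f_+$ are uniform on $[-1,0]$ and $[d,d+1]$ with $0\le d<2\gamma$, their means in the window centered at $d/2$ differ, and this persists under small $L^1$ perturbations.

## 3. WHEN ONE BANDWIDTH SUFFICES

Oscillation in both tails is necessary for such examples.

**THEOREM 3.1.** *Let $f\in\mathcal D_1$ be monotone on some half-line, and let $\gamma>0$. Every continuous positive function with the same local means as $f$ at bandwidth $\gamma$ is a constant multiple of $f$.*

No tail condition, not even integrability, is imposed on the competing function.

To measure how much oscillation can be allowed, define for continuously differentiable $f\in\mathcal D_1$ the total ascent and descent of $\log f$,

$$U(x)=\int_0^x(f'/f)^+,\qquad D(x)=\int_0^x(f'/f)^-,$$

and put $\theta(f)=\limsup_{x\to\infty}U(x)/D(x)$. Integrability of $f$ forces $D(x)\to\infty$. A monotone right tail has $\theta(f)=0$, and the densities in Theorem 2.1 have $\theta(f)=1$. For $L>0$, let $\mathcal F(\theta,L)$ consist of those $f$ with $\theta(f)\le\theta$ and $\sup|f'/f|\le L$.

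**THEOREM 3.2.** *There is an absolute constant $c>0$ such that the following holds.*

*(a) If $0\le\theta<1/2$ and $\gamma L\le c(1-2\theta)$, then any two members of $\mathcal F(\theta,L)$ with the same local means at bandwidth $\gamma$ are equal.*

*(b) If $\theta>1/2$, then for all $\gamma,L>0$ there are two distinct smooth members of $\mathcal F(\theta,L)$ with the same local means at bandwidth $\gamma$.*

We do not decide the case $\theta=1/2$, nor whether the restriction on $\gamma L$ in (a) is needed.

## 4. APPLICATIONS TO MULTIVARIATE DATA

### 4.1. *Local Dependence*

The limit of the normalized local covariance is a multiple of the dependence function of Holland and Wang [5] and Jones [8]. At a fixed bandwidth, the local covariance can miss almost perfect dependence.

**COROLLARY 4.1.** *For $p\ge2$ and $\gamma,\varepsilon>0$ there is a smooth $f\in\mathcal D_p$ such that $\Sigma_\gamma(\mathbf z)$ is diagonal for every $\mathbf z\in\mathbb R^p$, while $\operatorname{corr}(X_j,X_k)>1-\varepsilon$ for all $j,k$.*

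The following tail condition rules this out.

(M) For each $j$ and each bounded $B\subset\mathbb R^{p-1}$ there is $T$ such that $f$ is nonincreasing in $x_j\ge T$ whenever the other coordinates lie in $B$.

Finite mixtures of nondegenerate normal or $t$ densities satisfy (M). So do positive log-concave densities. They tend to 0 at infinity, so for large $T$ their value at $x_j=T$ is below that at $x_j=0$ throughout $B$, and concavity of $\log f$ gives (M).

**THEOREM 4.1.** *Let $f\in\mathcal D_p$ satisfy* (M), *and let $\gamma>0$.*

*(a) No other member of $\mathcal D_p$ has the same local means at bandwidth $\gamma$.*

*(b) If $\Sigma_\gamma(\mathbf z)$ is diagonal for every $\mathbf z$, then $X_1,\dots,X_p$ are independent.*

Under (M), the family of all rectangles in [7, 13] can thus be reduced to the translates of a single cube of any size. Corollary 4.1 shows that smoothness and positivity alone do not permit this reduction.

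### 4.2. *Mode Climbing and Local Variances*

The two densities in Theorem 2.2 have the same population mean update map $z\mapsto z+m_\gamma(z)$. Their mode climbing paths coincide from every starting point, although they place almost all their mass in different regions.

Adding the local variances always restores identifiability. Write $P_f(\mathbf z)=\int_{S(\mathbf z,\gamma)}f$, and let $M_{j1}$ and $M_{j2}$ be the first two conditional moments of $X_j-z_j$ in the window. Differentiating $\int_{S(\mathbf z,\gamma)}\{\gamma^2-(x_j-z_j)^2\}f(\mathbf x)\,d\mathbf x$ in $z_j$, as in the mean shift identity of Fukunaga and Hostetler [3] and Cheng [1], gives

$$\partial_j\log P_f=\frac{2M_{j1}+\partial_jM_{j2}}{\gamma^2-M_{j2}}. \tag{4.1}$$

Now $(2\gamma)^{-p}P_f$ is the density of the sum of $\mathbf X$ and an independent uniform vector on $[-\gamma,\gamma]^p$, whose characteristic function is nonzero on a dense set. Hence (4.1) determines $P_f$, and $P_f$ determines $f$. At a fixed bandwidth, moments up to order two therefore suffice throughout $\mathcal D_p$, whereas order one does not.

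## 5. PROOFS AND AUXILIARY RESULTS

In Sections 5.1–5.6 we have $p=1$ and rescale so that $2\gamma=1$. The windows are $[t,t+1]$, and $f$ need not be normalized. We write $H^k$ for the $L^2$ Sobolev spaces. Constants $C$ may change from line to line.

### 5.1. *The Window Equation*

Put

$$N_h(t)=\int_0^1h(t+s)\,ds,\qquad N=N_f,\qquad y(t)=\frac1{N(t)}\int_0^1sf(t+s)\,ds\in(0,1).$$

A continuous function $h$ is called a *solution* if

$$\int_0^1\{s-y(t)\}h(t+s)\,ds=0. \tag{5.1}$$

Unless a range of $t$ is specified, this is required for all $t$. The positive solutions are exactly the functions with the same local means as $f$. Differentiation gives

$$(1-y)h(t+1)+yh(t)=(1+y')N_h, \tag{5.2}$$

where omitted arguments equal $t$. Conversely, (5.2) on an interval implies (5.1) there, provided (5.1) holds at one of its points.

**LEMMA 5.1.** *A solution that vanishes on a window vanishes identically. If $f$ is smooth, a smooth solution for $t$ in a nondegenerate closed interval extends to a smooth solution for all $t$. It satisfies*

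$$\|h\|_{H^2[a,a+2]}\le C\|h\|_{H^2[a,a+1]}, \tag{5.3}$$

*where $C$ depends only on bounds for $(1-y)^{-1},y',y'',y'''$ on $[a,a+1]$.*

*Proof.* Since $h(t+1)=h(t)+N_h'(t)$, Eq. (5.2) reads

$$(1-y)N_h'=(1+y')N_h-h(t).$$

Through this linear differential equation, $h$ on $[a,a+1]$ determines $N_h$ on $[a,a+1]$, and hence $h$ on $[a+1,a+2]$. This proves uniqueness to the right and (5.3).

Given a smooth solution for $t\in[a,b]$, $a<b$, let $\nu$ solve the differential equation on $[a,b+1]$ with $\nu(a)=N_h(a)$. Set $h(t+1)=h(t)+\nu'(t)$ there. This agrees with the given $h$ on $[a+1,b+1]$, so the extension is smooth. It has $N_h=\nu$ and satisfies (5.2) on $[a,b+1]$. Now iterate. Reflection of the line gives the statements to the left. ∎

### 5.2. *Proof of Theorem* 2.1

First take $f(x)=e^{\ell x}$. Then $y$ is constant, and

$$y=\frac1{1-e^{-\ell}}-\frac1\ell=\frac12+\frac\ell{12}-\frac{\ell^3}{720}+O(\ell^5),\qquad \lambda:=\log\frac y{1-y}=\frac\ell3-\frac{\ell^3}{405}+O(\ell^5).$$

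The function $\tau(s)=e^{-\ell s}\int_s^1(r-y)e^{\ell r}dr$ vanishes at 0 and 1. Integration by parts turns (5.1) into

$$\int_0^1\tau(s)v(t+s)\,ds=0,\qquad v=h'-\ell h. \tag{5.4}$$

The same integration by parts shows that $\chi(z)=\int_0^1\tau(s)e^{zs}ds$ satisfies

$$z^2(z-\ell)\chi(z)=1+yz-\{1-(1-y)z\}e^z. \tag{5.5}$$

**LEMMA 5.2.** *For sufficiently small $|\ell|>0$, every zero of $\chi$ has real part $\ell/3-q\ell^3$ with $1/450\le q\le1/325$.*

*Proof.* Consider any sequence $\ell\to0$ and corresponding zeros $z=x+i\xi$. We may assume that $z$ converges or that $|z|\to\infty$.

At $\ell=0$ we have $\tau(s)=s(1-s)/2$, and the zeros of $\chi$ are the points $2ir$ with $\tan r=r\ne0$. These roots $r$ are the nonzero zeros of the Bessel function $J_{3/2}$, so they are real, and they satisfy $|r|>4$. If instead $|z|\to\infty$, then (5.5) gives $e^z\to-1$. In either case, $x\to0$ and eventually $|\xi|\ge8$.

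Take squared moduli in $1+yz=\{1-(1-y)z\}e^z$ and use (5.5) at the real point $x$. This gives

$$\xi^2y^2\{e^{2(x-\lambda)}-1\}=x^2(x-\ell)\chi(x)\,[1+yx+\{1-(1-y)x\}e^x].$$

Since $\chi(x)\to1/12$, we obtain $x-\lambda=(1+o(1))\,x^2(x-\ell)/(3\xi^2)$. Hence $x\sim\lambda\sim\ell/3$, and

$$x=\frac\ell3-\Big\{\frac1{405}+\frac2{81\xi^2}+o(1)\Big\}\ell^3.$$

The claim follows because $1/450<1/405$ and $1/405+2/(81\cdot64)<1/325$. ∎

Define the seminorm $|h|_t=\inf_{c\in\mathbb R}\|h-cf\|_{H^2[t,t+1]}$, and put

$$\sigma(\ell)=\frac\ell3-\frac{\ell^3}{500}\quad(\ell>0),\qquad \sigma(\ell)=\frac\ell3-\frac{\ell^3}{300}\quad(\ell<0).$$

**LEMMA 5.3.** *Let $|\ell|>0$ be sufficiently small. If $f$ is proportional to $e^{\ell x}$ on $[a,b+1]$, $a<b$, then every smooth solution satisfies $|h|_b\le C_\ell\, e^{\sigma(\ell)(b-a)}|h|_a$.*

*Proof.* By Lemma 5.1 we may assume that $a=0$ and that $f(x)=e^{\ell x}$ everywhere. By (5.3), $\|h\|_{H^2[t,t+1]}$ grows at most exponentially. The seminorm $|h|_t$ is equivalent to $\|v\|_{H^1[t,t+1]}$, uniformly in $t$, and both $v$ and $v'$ satisfy the integral equation in (5.4). With $\sigma=\sigma(\ell)$, it therefore suffices to prove, for $w=v$ and $w=v'$,

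$$\|e^{-\sigma t}w\|_{L^2[0,\infty)}\le C\|w\|_{L^2[0,1]}. \tag{5.6}$$

The function $r(t)=\int_0^1\tau(s)(w1_{[0,\infty)})(t+s)\,ds$ vanishes outside $[-1,0]$. The second derivative of $\tau1_{[0,1]}$ is a finite measure, so $\|r\|_{H^2(\mathbb R)}\le C\|w\|_{L^2[0,1]}$. For large $\operatorname{Re}z$,

$$\int_0^\infty e^{-zt}w(t)\,dt=\frac{\hat r(z)}{\chi(z)},\qquad \hat r(z)=\int_{-1}^0e^{-zt}r(t)\,dt.$$

On $\operatorname{Re}z\ge\sigma$ the function $\chi$ has no zeros, by Lemma 5.2. In this half-plane, (5.5) gives

$$z(z-\ell)e^{-z}\chi(z)=1-y+ye^{-z}+O(1/|z|).$$

Also $ye^{-\sigma}<1-y$, because $\sigma>\lambda$. Hence $|\hat r(z)/\chi(z)|\le C(1+|z|^2)|e^{-z}\hat r(z)|$ there. The right side has $L^2$ norm at most $C\|r\|_{H^2}$ on every vertical line in the half-plane. The Paley–Wiener theorem and uniqueness of Laplace transforms give (5.6). ∎

**LEMMA 5.4.** *There is $\ell_0>0$ such that the following holds for $0<\ell\le\ell_0$. If $f$ is smooth and proportional to $e^{\psi(\ell x)}$ on $[a,\infty)$, and $h$ is any smooth solution, then $g=h/f$ satisfies*

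$$\sup_{[a,\infty)}(|g|+|g'|)\le C_{\ell,a}\,\|h\|_{H^2[a,a+1]}/f(a).$$

*The reflected statement holds on left half-lines.*

*Proof.* Constants may depend on $\ell$ and $a$. Each derivative of $\log f$ is bounded on $[a,\infty)$. Applying (5.3) to $h-cf$ therefore gives $|h|_{t+s}\le C|h|_t$ for $t\ge a$ and $0\le s\le1$.

As $t$ traverses the $k$th tooth, the window lies in a stretch of slope $-\ell$ for a time $2k/\ell+O(1)$, and in a stretch of slope $2\ell$ for a time $k/\ell+O(1)$. The remaining time is $O(1)$. By Lemma 5.3, the tooth multiplies $|h|_t$ by at most

$$C\exp\Big[\frac k\ell\{2\sigma(-\ell)+\sigma(2\ell)\}\Big]=C\exp\Big(-\frac{7\ell^2k}{750}\Big).$$

Consequently, on the $k$th tooth, $|h|_t\le C^ke^{-7\ell^2k^2/1500}|h|_a$, while $f(a)/f(t)\le C^k$.

Since $g'=\{(h-cf)/f\}'$ for every constant $c$, we have $|g'(t)|\le C|h|_t/f(t)$. The $k$th tooth has length $O(k)$, so both the supremum and the integral of $|g'|$ over $[a,\infty)$ are at most $C|h|_a/f(a)$. The lemma follows. ∎

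To prove Theorem 2.1, take $\gamma_0=\ell_0/2$. After rescaling, the tails of $f$ are as in Lemma 5.4, with $\ell$ equal to the original window length.

Let $h_0$ be smooth with compact support in $(0,1)$, and let $\int h_0=\int xh_0=0$. Then $h_0$ satisfies (5.1) for $t$ near 0. By Lemma 5.1 there is a smooth solution $h$ that equals $h_0$ on $[0,1]$. By Lemma 5.4, $h/f$ is bounded. Put $g=h/f-\int h\big/\int f$. The linear map $h_0\mapsto g$ is injective, since $h$ vanishes near 0. Its range is the required space. ∎

### 5.3. *Proof of Theorem* 2.2

We first make the ratio of window masses change by a large factor over a short distance. We then attach large masses on both sides, which keep the ratio nearly constant there.

*Step 1.* Let $K$ be large and $\eta\in(0,1)$ small. Choose a smooth $b\ge0$ with compact support in $(0,\eta)$ and $\int b=K$. Put $f=1+b$ on $[0,1+\eta]$. For $0\le t\le\eta$,

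$$\tfrac12\le(1-y)N\le\tfrac12+\int_t^\eta b.$$

Define $G(t)=\exp\int_0^tb/\{(1-y)N\}$ and $R=G(\eta)$. Then $2K+1\le R\le e^{2K}$. For $0\le t\le\eta$ set

$$h(t)=Gf(t)-(1-y)NG'=G,\qquad h(t+1)=Gf(t+1)+yNG'. \tag{5.7}$$

Both values are positive. On $[\eta,1]$ choose $h$ smooth and positive, equal to $R$ near $\eta$ and to 1 near 1, so that

$$\int_0^1h=\int_0^1f,\qquad\int_0^1xh=\int_0^1xf.$$

This is possible for small $\eta$. Indeed, as $\eta\to0$ with $K$ fixed, the required mass on $[\eta,1]$ tends to $K+1$, and the required barycenter tends to $1/(2K+2)\in(0,1)$.

By (5.7), $N_h'=(GN)'$, so $N_h=GN$ on $[0,\eta]$. Substitution of (5.7) then verifies (5.2). Since (5.1) holds at $t=0$, the function $h$ is a solution for $0\le t\le\eta$.

*Step 2.* Choose smooth densities $\phi_-$ and $\phi_+$ that are positive exactly on $(-\infty,0)$ and $(1+\eta,\infty)$, and proportional to $e^{\psi(\ell_0x)}$ far out on these half-lines. For small $\eta$, each $\phi_\pm$ can be taken within $\varepsilon/4$ of $f_\pm$ in the norm $\int(1+x^2)|\cdot|$. Extend $1+b$ from $[0,1+\eta]$ to a smooth nonnegative function $f_0$ of compact support, and put

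$$f=f_0+n(\phi_-+R^{-1/2}\phi_+),\qquad n\ge1.$$

Fix a small $\delta>0$ such that $h=f$ on $[1-\delta,1]$ and $h=Rf$ on $[\eta,\eta+\delta]$. Set $h=f$ on $[-\delta,0]$ and $h=Rf$ on $[1+\eta,1+\eta+\delta]$. The function $h-f$ has zero mass and zero first moment on $[0,1]$, and the same holds for $h-Rf$ on $[\eta,1+\eta]$. Hence $h$ is a smooth solution for $-\delta\le t\le\eta+\delta$. Extend it by Lemma 5.1.

On the window starting at $\eta+\delta$, the solution $h-Rf$ does not depend on $n$. Every window with $t\ge\eta+\delta$ has positive $\phi_+$-mass. On compact sets of such $t$, the quantities controlling (5.3) are therefore bounded uniformly in $n$. Finitely many applications of (5.3), followed by Lemma 5.4, give

$$|h-Rf|\le C\phi_+\quad\text{on }[1+\eta+\delta,\infty),$$

with $C$ independent of $n$. Thus $h/f\to R$ uniformly on $[1+\eta,\infty)$ as $n\to\infty$. In the same way, $h/f\to1$ uniformly on $(-\infty,0]$. In particular, $h>0$ for large $n$.

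After normalization, $f$ and $h$ converge in the norm $\int(1+x^2)|\cdot|$ to

$$\frac{\phi_-+R^{-1/2}\phi_+}{1+R^{-1/2}}\qquad\text{and}\qquad\frac{R^{-1/2}\phi_-+\phi_+}{1+R^{-1/2}}.$$

Since $R\ge2K+1$, (2.1) follows by choosing $K$ large, then $\eta$ small, and then $n$ large. ∎

### 5.4. *Proof of Theorem* 3.1

By reflection, assume that $f$ is nonincreasing on $[T,\infty)$, and consider only $t\ge T$. Then $y\le1/2$. Let $h$ be a positive solution, and put

$$g=h/f,\qquad G=N_h/N,\qquad V(t)=\int_t^{t+1}\{g(x)-G(t)\}^2f(x)\,dx.$$

We show that $V$ is nondecreasing and tends to 0. Then $g$ is constant on a window, and Lemma 5.1 completes the proof.

*Step 1: monotonicity of $V$.* We have $NG'=f(t+1)\{g(t+1)-G\}-f(t)\{g(t)-G\}$. Combining this with (5.2) for $h$ and for $f$ gives

$$f(t+1)\{g(t+1)-G\}=yNG',\qquad f(t)\{g(t)-G\}=-(1-y)NG'. \tag{5.8}$$

The identity $\int_0^y(y-s)f(t+s)\,ds=\int_y^1(s-y)f(t+s)\,ds$ and monotonicity imply

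$$(1-y)^2f(t+1)\le y^2f(t). \tag{5.9}$$

Therefore

$$V'=(NG')^2\Big\{\frac{y^2}{f(t+1)}-\frac{(1-y)^2}{f(t)}\Big\}\ge0.$$

Since $g(t+1)>0$, (5.8) also gives $-yNG'\le f(t+1)G$. Together with $yN\ge f(t+1)/2$ and (5.9), this yields

$$G'\ge-2G,\qquad g(t)\le G+\frac y{1-y}G\le2G. \tag{5.10}$$

*Step 2: decay of positive solutions.* Let $u_h(t)=\int_0^1s(1-s)h(t+s)\,ds$. By (5.1), $u_h'=(2y-1)N_h\le0$. By Jensen's inequality, $u_h\le y(1-y)N_h$. With $d=1-2y$, we obtain

$$-(\log u_h)'\ge\frac d{y(1-y)}. \tag{5.11}$$

We claim that $\Lambda=\log(yu_f)-2y$ satisfies

$$-\Lambda'=\frac dy\Big(\frac{yN}{u_f}-y'\Big)\le\frac95\cdot\frac d{y(1-y)}. \tag{5.12}$$

The equality follows by differentiation. For the inequality we may assume $d>0$. By Khinchine's representation [2, Section V.9], the nonincreasing density $f(t+s)/N$ on $[0,1]$ is a mixture of uniform densities on $[0,A]$, with a random $A\in(0,1]$. Put $\rho=E\{A(1-A)\}/y>0$. Then

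$$EA=2y,\qquad E(1/A)=f(t)/N,\qquad yN/u_f=3/(1+\rho).$$

The Cauchy–Schwarz inequality gives $d^2=\{E(1-A)\}^2\le y\rho\{f(t)/N-1\}$. Hence, by (5.2),

$$y'\ge yf(t)/N-1\ge d^2/\rho-(1-y).$$

A second application of Cauchy–Schwarz gives $3/(1+\rho)\le(\sqrt3-d)^2+d^2/\rho$. Since $0<d<1$,

$$(1-y)\Big(\frac{yN}{u_f}-y'\Big)\le\frac{1+d}2\Big\{(\sqrt3-d)^2+\frac{1+d}2\Big\}\le\frac{3.5+0.54d-0.96d^2}2<\frac95.$$

This proves (5.12). By (5.11) and (5.12), $\log u_h-\frac59\Lambda$ is nonincreasing. As $u_f\le yN$, it follows that

$$u_h\le C(y^2N)^{5/9}. \tag{5.13}$$

*Step 3: decay of $V$.* With $\pi(s)=\{s(1-s)\}^+$, we have $\min(s,2-s)\le4\{\pi(s)+\pi(s-\frac12)+\pi(s-1)\}$ on $[0,2]$. Since $u_h$ is nonincreasing,

$$\int_t^{t+1}N_h=\int_0^2\min(s,2-s)h(t+s)\,ds\le12u_h(t).$$

By (5.10), the left side is at least $e^{-2}G(t)\int_t^{t+1}N\ge e^{-2}GyN$. With (5.13), this gives $G\le Cy^{1/9}N^{-4/9}\le CN^{-4/9}$. Finally, $g\le2G$, and $N(x)\ge\int_x^{t+1}f$ for $t\le x\le t+1$. Hence

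$$V(t)\le\int_t^{t+1}g^2f\le C\int_t^{t+1}f(x)\Big(\int_x^{t+1}f\Big)^{-8/9}dx=9C\,N(t)^{1/9}\to0.\qquad∎$$

### 5.5. *Proof of Theorem* 3.2(a)

After rescaling, $|f'/f|\le\varepsilon$, where $\varepsilon=2\gamma L$ in the original units. We may assume that $\varepsilon$ is small. All $O$-constants in this proof are absolute. From $2y-1=N^{-1}\int_0^1s(1-s)f'(t+s)\,ds$ we obtain

$$|2y-1|\le\varepsilon,\qquad 2y-1\ge-e^\varepsilon\int_0^1s(1-s)D'(t+s)\,ds. \tag{5.14}$$

Let $h$ be a solution with primitive $\Phi_h$, and let $\bar\Phi_h(t)=\int_t^{t+1}\Phi_h$. By (5.1),

$$\Phi_h(t+1)-\bar\Phi_h=yN_h,\qquad \Phi_h(t)-\bar\Phi_h=-(1-y)N_h. \tag{5.15}$$

For two solutions, let $Q_t(h_1,h_2)$ be the covariance of $\Phi_{h_1}$ and $\Phi_{h_2}$ under the uniform distribution on $[t,t+1]$. Then (5.15) gives

$$\frac d{dt}Q_t(h_1,h_2)=(2y-1)N_{h_1}N_{h_2}. \tag{5.16}$$

Suppose that $h$ is not a multiple of $f$, and put $W(t)=\min_\beta Q_t(h-\beta f,h-\beta f)$. By Lemma 5.1, $W>0$. The minimizer is $\beta(t)=Q_t(h,f)/Q_t(f,f)$, and

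$$W'=(2y-1)\varphi^2,\qquad\varphi=N_h-\beta(t)N. \tag{5.17}$$

The threshold $1/2$ comes from the constant 1 in the following estimate.

**LEMMA 5.5.** *For every $a$,*

$$\int_0^1s(1-s)\frac{\varphi(a+s)^2}{W(a+s)}\,ds\le1+O(\varepsilon).$$

*Proof.* Take $a=0$ and $f(0)=1$. Subtracting a multiple of $f$ from $h$ changes neither $W$ nor $\varphi$, so assume $\beta(0)=0$. Choose the primitive with $\bar\Phi_h(0)=0$. Norms and integrals below are over $[0,1]$.

Put $\nu=N_h$ and $A(s)=\int_0^s\nu$. By (5.15), $\Phi_h=A-(1-y)\nu$. Since $W(0)=\|\Phi_h\|_2^2>0$, we may normalize $h$ so that $\|\nu\|_2=1$. Then $B=A-\nu/2$ satisfies $\|\Phi_h-B\|_2=O(\varepsilon)$. Solving $A'=2A-2B$ with $A(0)=0$ shows that $\|\nu\|_2\le C\|B\|_2$. Hence $W(0)$ is bounded below by an absolute positive constant.

The function $\Phi_h$ is orthogonal to 1 and to $\Phi_f(s)-\Phi_f(0)=s+O(\varepsilon)$. Thus $\int B$ and $\int sB$ are $O(\varepsilon)$. Integration by parts gives

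$$\int B=\int A-\tfrac12A(1),\qquad \int(2s-1)B=\int s(1-s)\nu+\int B.$$

Consequently $\int A=\frac12A(1)+O(\varepsilon)$ and $\int s(1-s)\nu=O(\varepsilon)$. The latter implies $A(1)=\int(2s-1)^2\nu+O(\varepsilon)$, and so $A(1)^2\le\int(2s-1)^2\nu^2+O(\varepsilon)$. Using $\int A^2\ge(\int A)^2$, we find

$$\begin{aligned}\|B\|_2^2&=\int A^2-\tfrac12A(1)^2+\tfrac14\int\nu^2\\&\ge\tfrac14\Big\{\int\nu^2-A(1)^2\Big\}-O(\varepsilon)\ \ge\ \int s(1-s)\nu^2-O(\varepsilon).\end{aligned}$$

On $[0,1]$ we have $Q_s(f,f)=1/12+O(\varepsilon)$, so (5.16) gives $\beta(s)=O(\varepsilon)$. Hence $\varphi=\nu+O(\varepsilon)$. By (5.17), $W(s)=W(0)+O(\varepsilon)=\|B\|_2^2+O(\varepsilon)$. The lemma follows. ∎

Combining (5.14), (5.17), Fubini's theorem and Lemma 5.5, we obtain for $t>0$

$$\log\frac{W(t)}{W(0)}\ge-(1+C_0\varepsilon)D(t+1),$$

with an absolute constant $C_0$. If $h>0$, then $W\le N_h^2$. Moreover, $N(t)\le e^\varepsilon f(0)e^{U(t)-D(t)}$ and $D(t+1)\le D(t)+\varepsilon$. Therefore, with $C_1$ independent of $t$,

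$$\log\frac{N_h(t)}{N_f(t)}\ge\frac{1-C_0\varepsilon}2D(t)-U(t)-C_1.$$

Choose $c$ so small that $C_0\varepsilon<1-2\theta$. Then $N_h/N_f\to\infty$. If $h$ also belongs to the class, interchanging $f$ and $h$ gives $N_f/N_h\to\infty$, a contradiction. ∎

### 5.6. *Proof of Theorem* 3.2(b)

We prescribe a periodic local mean and solve (5.1) explicitly. Write $L$ for the rescaled bound on $|f'/f|$.

*Step 1: the local mean.* There is a smooth, even, 1-periodic function $\omega$ with mean $\bar\omega<0$ that equals $\bar\omega$ near the integers and satisfies

$$\int_0^1\omega^+<\theta\int_0^1\omega^-,\qquad 2\int_0^1s(1-s)\omega(s)\,ds<\bar\omega. \tag{5.18}$$

To construct it, take $1/2<\theta'<\min(\theta,1)$. Place two narrow bumps of total mass $\theta'$ close to each integer, one on either side, and a narrow bump of mass $-1$ at each half-integer. Between the positive bumps, insert a narrow plateau whose height equals the resulting mean. As the widths and the distances to the integers shrink, the two inequalities in (5.18) tend to $\theta'<\theta$ and $-1/2<\theta'-1$.

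Put $\zeta(t)=\frac12\int_0^1s(1-s)\omega(t+s)\,ds$. This function is even, has mean $\bar\omega/12$, and satisfies $\zeta''=\omega-\bar\omega$. It is therefore constant near 0, and $4\zeta(0)<\bar\omega$. For small $\varepsilon>0$, let $y=\frac12+\varepsilon\zeta$.

For complex $\kappa\ne1$ such that $d(t)=y+(1-y)\kappa$ has no zeros, define

$$\Psi(t)=\exp\Big\{(\kappa-1)\int_0^t\frac{ds}{d(s)}\Big\},\qquad h_\kappa=\frac{\Psi''}{(\kappa-1)^2}=\frac{1+y'}{d^2}\Psi.$$

Call $\kappa$ a *multiplier* if $\Psi(1)=\kappa$. In that case $\Psi(t+1)=\kappa\Psi(t)$, and $h_\kappa$ satisfies (5.1), because

$$\int_0^1(s-y)\Psi''(t+s)\,ds=d(t)\Psi'(t)-(\kappa-1)\Psi(t)=0.$$

*Step 2: a positive solution.* The number $\kappa=1+x$, $x\neq0$, is a multiplier if

$$x^{-2}\Big\{x\int_0^1\frac{dt}{1+(1-y)x}-\log(1+x)\Big\}=0.$$

The left side is analytic near $(x,\varepsilon)=(0,0)$ and equals $(\varepsilon\bar\omega-x)/12+O(x^2+\varepsilon^2)$. The implicit function theorem gives a real multiplier $\kappa_0=1+\varepsilon\bar\omega+O(\varepsilon^2)$. The function $f=h_{\kappa_0}$ is positive, so $y$ is indeed its window mean. Its logarithmic derivative is periodic and equals $\varepsilon\omega+O(\varepsilon^2)$.

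Write $y_0=y(0)$. By (5.18), we can fix $\varepsilon$ so small that $|f'/f|\le L/2$, $\theta(f)<\theta$, and

$$\frac{y_0}{1-y_0}=1+4\varepsilon\zeta(0)+O(\varepsilon^2)<\kappa_0<1. \tag{5.19}$$

*Step 3: a solution that decays faster.* For an integer $j\ge1$ and $\operatorname{Re}w>0$, set $b=-y_0+w/(2\pi ij)$ and $\kappa=b/(1+b)$. Then $b$ is not real, and $(\kappa-1)/d=-1/(y+b)$. Hence $\kappa$ is a multiplier if

$$\int_0^1\frac{dt}{2\pi ij\{y(t)-y_0\}+w}+\frac{\log\kappa}{2\pi ij}=1,$$

where $\log$ is a fixed analytic branch near $-y_0/(1-y_0)$. The integrand is bounded in modulus by $1/\operatorname{Re}w$. As $j\to\infty$, the left side converges locally uniformly to $\mu/w$, where $\mu>0$ is the measure of $\{t\in[0,1]:y(t)=y_0\}$.

By Hurwitz's theorem there are roots $w_j\to\mu$. The corresponding multipliers tend to $-y_0/(1-y_0)$, so by (5.19) one of them has $|\kappa|<\kappa_0$. Let $h$ be the real or the imaginary part of $h_\kappa$, chosen so that it does not vanish identically on $[0,\infty)$. Then $g=h/f$ and $g'$ decay exponentially at $+\infty$.

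*Step 4: the left tail.* Keep $f$ and $h$ on $[0,\infty)$. Choose $\ell\le\min(\ell_0,L/4)$. By interpolating logarithmic derivatives, redefine $f$ on the negative half-line so that it is smooth, is proportional to $e^{\psi(\ell x)}$ on $(-\infty,-1]$, and satisfies $|f'/f|\le L/2$ everywhere. Now $f$ is integrable. Extend $h$ to the left by Lemma 5.1. By Lemma 5.4, $g$ and $g'$ are bounded on $\mathbb R$.

For small $\delta>0$, the solution $(1+\delta g)f$ is positive, and its logarithmic derivative is bounded by $L$. Since $g'$ is integrable on $[0,\infty)$, its functions $U$ and $D$ differ from those of $f$ by bounded amounts there. It is not proportional to $f$, because $g$ is nonzero and tends to 0. Normalizing the two functions proves (b). ∎

### 5.7. *Proof of Corollary* 4.1

Apply Theorem 2.2 with $f_-$ and $f_+$ concentrated near 0 and $2\gamma$, and put

$$f(\mathbf x)=\frac12\prod_{j=1}^pf_1(x_j)+\frac12\prod_{j=1}^pf_2(x_j).$$

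Conditionally on any window, this is a mixture of two product distributions with the same mean vector. Its covariance matrix is therefore diagonal.

Let $\Delta$ be the difference of the means of $f_1$ and $f_2$, and let $v_1,v_2$ be their variances. For $j\ne k$,

$$\operatorname{corr}(X_j,X_k)=\frac{\Delta^2}{\Delta^2+2v_1+2v_2}.$$

By (2.1), $|\Delta|$ can be made arbitrarily close to $2\gamma$ and $v_1,v_2$ arbitrarily small. ∎

### 5.8. *Proof of Theorem* 4.1

(a) Let $\tilde f\in\mathcal D_p$ have the same local means as $f$. Fix all coordinates of $\mathbf z$ except $z_j$, and integrate $f$ and $\tilde f$ over the windows for these coordinates. This gives two continuous, positive, integrable functions of $x_j$ with the same local means. By (M), the first is eventually nonincreasing, so they are proportional by Theorem 3.1. Thus $P_{\tilde f}/P_f$ does not depend on $z_j$. As $j$ is arbitrary and both functions integrate to $(2\gamma)^p$, we have $P_{\tilde f}=P_f$. Hence $\tilde f=f$, as in Section 4.2.

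(b) Fix $z_3,\dots,z_p$, and integrate $f$ over the corresponding windows to obtain $F(x_1,x_2)$. For an interval $J$ of length $2\gamma$, put

$$a(x_1)=\int_JF(x_1,x_2)\,dx_2,\qquad b(x_1)=\int_J(x_2-\inf J)F(x_1,x_2)\,dx_2.$$

Zero covariance on $I\times J$ means that $\int_Ix_1b\big/\int_Ib=\int_Ix_1a\big/\int_Ia$. This holds for every window $I$, so $b/a$ is constant by (M) and Theorem 3.1.

Since $J$ is arbitrary, all sections $F(x_1,\cdot)$ have the same local means. At least one section is integrable, and it is eventually nonincreasing by (M). A second application of Theorem 3.1 shows that all sections are proportional. Hence $F$ is a product of a function of $x_1$ and a function of $x_2$.

It follows that all mixed differences of $\log P_f$ in $(z_1,z_2)$ vanish. The same holds for every pair of coordinates, so $P_f$ is a product of univariate functions. Its Fourier transform therefore factorizes. Dividing by the transform of the cube, on the dense set where this is nonzero, shows that the characteristic function of $\mathbf X$ factorizes. ∎

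## REFERENCES

1. Y. Cheng, Mean shift, mode seeking, and clustering, *IEEE Trans. Pattern Anal. Mach. Intell.* **17** (1995), 790–799.
2. W. Feller, "An Introduction to Probability Theory and Its Applications," Vol. II, 2nd ed., Wiley, New York, 1971.
3. K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, *IEEE Trans. Inform. Theory* **21** (1975), 32–40.
4. J. K. Hale and S. M. Verduyn Lunel, "Introduction to Functional Differential Equations," Springer, New York, 1993.
5. P. W. Holland and Y. J. Wang, Dependence function for continuous bivariate densities, *Comm. Statist. Theory Methods* **16** (1987), 863–876.
6. P. Jaworski and M. Pitera, A note on conditional variance and characterization of probability distributions, *Statist. Probab. Lett.* **163** (2020), 108800.
7. P. Jaworski, D. Jelito, and M. Pitera, A note on the equivalence between the conditional uncorrelation and the independence of random variables, arXiv:2210.16655, 2022.
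8. M. C. Jones, The local dependence function, *Biometrika* **83** (1996), 899–904.
9. S. Kotz and D. N. Shanbhag, Some new approaches to probability distributions, *Adv. Appl. Probab.* **12** (1980), 903–921.
10. H.-G. Müller and X. Yan, On local moments, *J. Multivariate Anal.* **76** (2001), 90–109.
11. J. M. Ruiz and J. Navarro, Characterizations based on conditional expectations of the doubled truncated distribution, *Ann. Inst. Statist. Math.* **48** (1996), 563–572.
12. C. Strähl, J. F. Ziegel, and L. Dümbgen, Local estimation of a multivariate density and its derivatives, arXiv:1812.09322, 2018.
13. D. Tarłowski, Conditional uncorrelation equals independence, arXiv:2406.01849, 2024.
14. J. von Neumann and E. Wigner, Über merkwürdige diskrete Eigenwerte, *Phys. Z.* **30** (1929), 465–467.
15. L. Zalcman, Offbeat integral geometry, *Amer. Math. Monthly* **87** (1980), 161–175.
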